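# THE NOISE THRESHOLD OF OSCILLATION REGULARIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Oscillation regularization restores a signal $f$ of length $L$ by minimizing $\|f-g\|_1+\lambda\,\mathrm{osc}(g)$, where $\mathrm{osc}(g)$ counts the local extrema of $g$. We ask how large $\lambda$ must be before the result stops showing extrema that come from noise. Consider additive i.i.d. symmetric noise with an exponential moment and density $p\in(0,\infty]$ at zero. We prove a sharp threshold at $\lambda=\gamma\ln L$:

$$\gamma=\min_{0<\theta\le\theta_0}\frac{1}{\theta\sqrt{1-\theta/(2p)}}$$

where $\theta_0$ is an explicit exponent of the noise. For log-concave noise, $\gamma=3\sqrt3/(4p)$. Heavier tails lead to a second phase with a larger constant.

Above the threshold, with probability tending to one, no minimizer has more extrema than the true signal, whatever that signal is. Below it, as $\lambda\to\infty$, pure noise leaves $L\,e^{-(1+o(1))\lambda/\gamma}$ extrema. This law gives an automatic choice of $\lambda$. For signals of total variation at most $L^{1-\delta}$, one pilot run estimates $\gamma$ consistently, with no knowledge of the noise distribution.

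***Index Terms*—** Oscillation, Regularization, Sharp Threshold, Isotonic Regression, Branching Random Walk

## 1. INTRODUCTION

Gu, Zheng and Tomasi [1] denoise a function $f$ on the chain $\{1,\dots,L\}$ by computing

$$\tilde g\in\arg\min_{g\in\mathbb R^L}\big\{\|f-g\|_1+\lambda\,\mathrm{osc}(g)\big\}.\tag{1}$$

They interpret $\lambda$ as the work needed to remove an unstable extremum, and they leave its automatic choice open. Their interpretation raises a question. *How much work does it take to remove the most stubborn extremum that noise can produce?* A penalty below that amount reports structure that does not exist.

Throughout, $f=t+\xi$, where $t$ is the ground truth and $\xi$ is noise. "With high probability" (w.h.p.) means with probability tending to one as $L\to\infty$.

### 1.1. Literature Review

Piecewise monotone fitting with a prescribed number of pieces was studied in [2]. Taut string methods [3, 4] control the number of extrema through constraints on the residuals. They are different estimators and do not calibrate (1). Logarithmic penalties are classical for counting jumps [5], and Birgé and Massart [6] calibrate penalties from the behavior of overfitted models. Our pilot run follows their idea.

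The closest probabilistic results concern unimodal least squares. Chatterjee and Lafferty [7] and Bellec [8] bound the cost of an unknown mode by a multiple of $\ln L$, using concentration and a union bound. They do not determine the constant. We know of no published sharp threshold, or count of spurious extrema, for (1).

We borrow three tools. The first is the correspondence between isotonic blocks and cycles of a permutation, due to Spitzer [9] and generalized by Brunk [10]; see also [11]. The second is the maximal segment sum of a random walk [12]. The third is the analogy with a branching random walk [13], made rigorous by Kistler's multiscale second moment method [14].

### 1.2. Free Steps

A natural guess is that the worst noise extremum is a rectangular pulse. A pulse of fixed height saves at most about $(\ln L)/\theta_0$ in fitting error [12], which is $(\ln L)/(2p)$ for Gaussian noise.

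This guess is too small by a factor of about $2.6$. The penalty charges for a peak, but not for the steps on its flanks. A single peak can therefore fit noise at all scales from $1$ to $L$, and it can stand where unusually many scales are favorable. Nearby positions share their coarse scales, as relatives in a branching random walk share their ancestors.

### 1.3. Our Contributions

First, for the noise class in the abstract, we find the threshold and prove that exceeding it protects all signals at once. Second, we count the spurious extrema below the threshold. Third, for signals of moderate total variation, we turn this count into an automatic rule that is asymptotically sharp.

### 1.4. Organization

Section 2 defines the threshold and states the results. Section 3 proves them. Section 4 evaluates $\gamma$ for common noise models. Section 5 concludes.

## 2. THE THRESHOLD

As in [1], an extremum is an interior plateau that lies strictly above, or strictly below, both of its neighbors. Equivalently, $\mathrm{osc}(g)$ is the number of sign changes among the nonzero first differences of $g$.

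**Standing assumption.** The $\xi[l]$ are i.i.d., symmetric, not almost surely zero, and have a finite exponential moment. The limit
$$p=\lim_{s\downarrow0}\frac{P(|\xi|\le s)}{2s}$$
exists in $(0,\infty]$. An atom at zero gives $p=\infty$.

**Definition 1** (Gain and Bump). *Let $\varphi(x,v)=|x|-|x-v|$. The gain of $h$ is $\Gamma(h)=\sum_l\varphi(\xi[l],h[l])$. A bump is a nonnegative function that is first nondecreasing and then nonincreasing. Either part may be empty.*

The function $\varphi$ is concave in $v$. For $v\ge0$,

$$\varphi(x,v)=\int_0^v(2\cdot\mathbf 1_{x>s}-1)\,ds,\qquad E\varphi(\xi,v)=-\int_0^vP(|\xi|\le s)\,ds.\tag{2}$$

In particular, for $v\geq0$, $\varphi$ is nondecreasing in $x$ and $|\varphi|\le v$.

**Definition 2** (Threshold Constant). *Let $M(\theta,v)=Ee^{\theta\varphi(\xi,v)}$ and $u(\theta)=(1-\theta/(2p))^{-1/2}$. Set*

$$\theta_0=\sup\{\theta\ge0: M(\theta,v)\le1\text{ for all }v>0\},\qquad\gamma=\min_{0<\theta\le\theta_0}\frac{u(\theta)}{\theta}.$$

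The minimum is attained at $\theta_*=\min\{\theta_0,4p/3\}$. Thus $\gamma=3\sqrt3/(4p)$ when $\theta_0\ge4p/3$, and $\gamma=u(\theta_0)/\theta_0$ otherwise. By convexity in $\theta$, we have $M(\theta,v)\le1$ for all $\theta\in[0,\theta_0]$.

**Lemma 1.** *We have $0<\theta_0<\infty$, $\theta_0\le2p$, and $P(\xi>s)\le e^{-\theta_0s}$ for $s>0$. If $P(|\xi|>s)\le e^{-2cs}$ for all $s>0$, then $\theta_0\ge2c$.*

*Proof.* The inequality $M(\theta,s)\ge e^{\theta s}P(\xi>s)$ gives finiteness and the tail bound. For $p<\infty$, $M(\theta,v)=1+(\theta^2/2-\theta p)v^2+o(v^2)$, so $\theta_0\le2p$. Laplace noise with density $ce^{-2c|x|}$ has $M(2c,v)=1$. Since $\varphi(x,v)$ is a nondecreasing function of $x^+$, stochastic domination gives the last claim. Its hypothesis holds for some $c>0$ by the standing assumption. ∎

**Theorem 1** (No Invented Extrema). *Fix $\varepsilon>0$. W.h.p., simultaneously for all $t\in\mathbb R^L$ and all $\lambda\ge(1+\varepsilon)\gamma\ln L$, every minimizer of (1) satisfies $\mathrm{osc}(\tilde g)\le\mathrm{osc}(t)$.*

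**Theorem 2** (Spurious Extrema). *Fix $\varepsilon\in(0,1)$. Let $\lambda\to\infty$ with $\lambda\le(1-\varepsilon)\gamma\ln L$, and put $Q=Le^{-(1+\varepsilon)\lambda/\gamma}$. Suppose $t$ is within $\ell_1$ distance $Q$ of a function with at most $Q$ jumps. Then, uniformly over such $t$ and all minimizers,*

$$\frac1\lambda\ln\frac{L}{\mathrm{osc}(\tilde g)}\longrightarrow\frac1\gamma\quad\text{in probability.}$$

Constant signals qualify. At $\lambda=(1-\varepsilon)\gamma\ln L$ they acquire $L^{\varepsilon+o(1)}$ extrema, so the constant in Theorem 1 is optimal. On the other hand, a logarithmic penalty preserves real features of logarithmic width.

**Theorem 3** (Real Extrema Survive). *Fix $\varepsilon,d>0$. There is a constant $C$ such that w.h.p., for all $t$, all $\lambda\ge(1+\varepsilon)\gamma\ln L$, all minimizers and all intervals $\mathcal I$ of length at least $C\lambda$,*

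$$\max_{\mathcal I}\tilde g>\min_{\mathcal I}t-d,\qquad\min_{\mathcal I}\tilde g<\max_{\mathcal I}t+d.$$

*Hence $\mathrm{osc}(\tilde g)=\mathrm{osc}(t)$ if there are $\mathrm{osc}(t)+2$ disjoint such intervals on which $t$ is alternately high and low, with a gap of at least $2d$ between its values on successive intervals.*

**Corollary 1** (Automatic Choice). *Fix $\varepsilon,\delta\in(0,1)$. Solve (1) with $\lambda_0=\sqrt{\ln L}$, let $k_0$ be the number of extrema found, and set*

$$\hat\gamma=\frac{\lambda_0}{\ln(L/(k_0+1))},\qquad\hat\lambda=(1+\varepsilon)\hat\gamma\ln L.$$

*Uniformly over signals with $\sum_l|t[l+1]-t[l]|\le L^{1-\delta}$, we have $\hat\gamma\to\gamma$ in probability, and the conclusions of Theorems 1 and 3 hold w.h.p. at $\lambda=\hat\lambda$.*

## 3. THE PROOFS

We first reduce Theorem 1 to a question about the noise alone, namely the gain of its best bump. We then compute that gain. Constants $c,C$ do not depend on lengths, and they may change from line to line.

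### 3.1. Shaving Extrema

Let $U$ be the largest gain of a bump on the chain, for either $\xi$ or $-\xi$. At a given end of the chain, consider nonnegative functions that are supported on the $N$ outermost samples and are nondecreasing toward that end. Let $G_N^\pm$ be their largest gain for $\pm\xi$. Let $D$ be the maximum of $|G_N^+-G_N^-|$ over $N\le L$ and both ends.

**Lemma 2.** *If $\lambda>U+D$, then for every $t$, every minimizer $g$ of (1) has $\mathrm{osc}(g)\le\mathrm{osc}(t)$.*

*Proof.* Let $k=\mathrm{osc}(g)\ge1$. List the first plateau, the $k$ extrema and the last plateau as $P_0,\dots,P_{k+1}$. They alternate between peaks and valleys.

For a peak $P_i$, a level $c$ is *admissible* if it lies between the value on the highest adjacent valley and the value on $P_i$. Its *cap* is the component of $\{g>c\}$ containing $P_i$, which is empty at the top level. Call $c$ *safe* if $t\le c$ on the cap. Admissible levels above a safe level are safe, and there is a least safe level $c_i$.

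For a valley $P_j$, define admissible levels and *cups* symmetrically. A level $c$ is safe if $t\ge c$ on its cup, and $c_j$ is the greatest safe level.

We claim that $c_i>c_j$ whenever a peak $P_i$ and a valley $P_j$ are adjacent. Otherwise $c=c_i$ is admissible and safe for both. By reflection, assume $j=i+1$. Let $g'$ equal $c$ on the cap and the cup, and $g$ elsewhere. Then $g'$ is nondecreasing from $P_{i-1}$ to $P_{i+2}$, where a missing plateau is replaced by the end of the chain.

Lowering the cap increases the fitting error by

$$\sum_{\rm cap}\varphi(\xi+t-c,\;g-c)\le\sum_{\rm cap}\varphi(\xi,\;g-c)\le U,$$

because $t\le c$ there and $g-c$ is a bump. Raising the cup likewise costs at most $U$. If both plateaus are interior, at least two extrema disappear. The objective then changes by at most $2U-2\lambda<0$, a contradiction.

Otherwise exactly one of them is an end plateau, and at least one extremum disappears. By symmetry, let it be a valley at the right end. Its cup consists of the last $N\geq0$ samples, and raising it costs at most $G_N^-$. Now add to $g'$ the function attaining $G_N^+$. The result is still nondecreasing from $P_{i-1}$ onward. Since $t\ge c$ on the cup, the addition saves at least $G_N^+$. The objective changes by at most $U+D-\lambda<0$. This proves the claim.

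By the claim, each peak's $c_i$ lies strictly above its adjacent valleys. Levels slightly below $c_i$ are therefore admissible and unsafe. The symmetric statement holds for valleys. Choose such unsafe levels $c_i'$ so that each peak's level still exceeds those of its adjacent valleys.

At these levels, each cap contains a point $x_i$ with $t[x_i]>c_i'$, and each cup contains a point $x_j$ with $t[x_j]<c_j'$. Adjacent caps and cups are disjoint intervals, so $x_0<\dots<x_{k+1}$. The signal $t$ strictly zigzags along these points. Hence $\mathrm{osc}(t)\ge k$. ∎

### 3.2. Monotone Fits to Noise

#### 3.2.1. One Block

Put $W_k(v)=\sum_{l\le k}\varphi(\xi[l],v)$ and $A_k=\max_{v\ge0}W_k(v)$. The right derivative of $W_k$ at zero is $S_k=\sum_{l\le k}(2\cdot\mathbf 1_{\xi[l]>0}-1)$. It is stochastically dominated by a simple random walk, and $W_k(v)\le vS_k$ for $v\ge0$.

**Lemma 3.** *$A_k$ converges in law to $(Z^+)^2/(4p)$, where $Z$ is standard normal. For $0<\theta<\theta_0$, the moments $Ee^{\theta A_k}$ are bounded and converge to $(1+u(\theta))/2$.*

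*Proof.* Let $p<\infty$. The remainder $W_k(v)-vS_k$ has mean $-(p+o(1))kv^2$ and variance $O(kv^3)$ as $v\downarrow0$. Thus, for fixed $s\geq0$,

$$W_k(s/\sqrt k)=sS_k/\sqrt k-ps^2+o_P(1).\tag{3}$$

Concavity makes this uniform on compact sets and localizes the maximizer, as in [15]. The limit law follows.

If $p=\infty$, then $W_k(s/\sqrt k)$ has mean tending to $-\infty$ and variance at most $s^2$. By concavity, $A_k\le sS_k^+/\sqrt k$ with probability tending to one. Since $s>0$ is arbitrary, $A_k\to0$ in probability.

For the moments, take $\theta<\theta'<\theta''<\theta_0$. Put $a=\theta'/\theta''$ and $Y=e^{\theta''\varphi(\xi,v)}$, so that $EY\le1$. The function $\chi(y)=1-a+ay-y^a$ is nonnegative, and $Y=e^{-\theta''v}$ with probability at least $1/2$. Hence

$$M(\theta',v)=EY^a\le1-\tfrac12\chi(e^{-\theta''v})\le1-c\min\{v^2,1\}.$$

Also $\varphi\le-v/2$ unless $\xi>v/4$. Hölder's inequality and Lemma 1 give
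$$M(\theta',v)\le e^{-\theta'v/2}+e^{-(1-a)\theta''v/4}.$$
Together, these bounds show that $M(\theta',v)\le e^{-c\min\{v,v^2\}}$ for all $v>0$.

Let $v^*$ attain $A_k$, and let $\beta=\theta/\theta'$. If $\beta v^*\le k^{-1/2}$, then $A_k\le S_k^+/(\beta\sqrt k)$, which has bounded exponential moments. Otherwise, concavity gives $W_k\ge\beta A_k$ on $[\beta v^*,v^*]$, so

$$e^{\theta A_k}\le\frac1{\ln(1/\beta)}\int_{k^{-1/2}}^\infty e^{\theta'W_k(v)}\,\frac{dv}v.$$

The integral has expectation at most $\int_{k^{-1/2}}^\infty e^{-ck\min\{v,v^2\}}\,dv/v\le C$. Applying this bound at a slightly larger $\theta$ gives uniform integrability, and so the moments converge. ∎

#### 3.2.2. Many Blocks

Fix a closed interval $\mathcal J$ and $v_0\in\mathcal J$. Define $F_0=0$ and

$$F_n=\max_{\substack{h[1]\ge\dots\ge h[n]\\ h[l]\in\mathcal J}}\Gamma(h)-W_n(v_0),\qquad B_k=\max_{v\in\mathcal J}W_k(v)-W_k(v_0).$$

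The next lemma is the identity of [9, 10] in the form we need.

**Lemma 4.** *$F_n$ has the law of a sum over the cycles of a uniform permutation of $n$ elements, in which each cycle of length $k$ contributes an independent copy of $B_k$. Consequently, for $0<z<1$,*

$$\sum_{n\ge0}z^nEe^{\theta F_n}=\exp\sum_{k\ge1}\frac{z^k}{k}Ee^{\theta B_k}.\tag{4}$$

*Proof.* Replace $|x|$ by $\rho(x)=\sqrt{x^2+\eta^2}$, and add $\eta$ times independent Gaussian noise to $\xi$. As $\eta\to0$, the variables $F_n$ and $B_k$ converge to their original values. It suffices to prove the identity in law for this smoothed model.

For a set $X$ of samples, let $m(X)$ minimize $\sum_X\rho(\xi-v)$ over $v\in\mathbb R$. Almost surely, disjoint nonempty sets have different values of $m$. So the numbers $\rho'(\xi-m(X))$ sum to zero over $X$, but over no proper nonempty subset.

Call an ordering of $X$ *tight* if all proper partial sums of these numbers are negative. Exactly one rotation of any cyclic ordering is tight: the one that starts just after the largest partial sum.

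By the first-order conditions, the level sets of the best nonincreasing real fit form the unique partition of the sequence into tight blocks with decreasing $m$. Given a permutation of the samples, write each cycle tightly and sort the cycles by decreasing $m$. This is therefore a bijection from permutations to orderings, and it takes cycles to blocks. A uniform permutation independent of the samples yields a uniform ordering.

Finally, the objective is an integral over levels $s$ of a function of the set $\{h>s\}$. The best fit with values in $\mathcal J$ is therefore the real fit clipped to $\mathcal J$. On each block it equals the best constant in $\mathcal J$. This proves the identity in law, and (4) is the cycle index formula. ∎

With $v_0=0$, write $G_n$ for $F_n$ when $\mathcal J=[0,\infty)$, and $H_n$ when $\mathcal J=\mathbb R$.

**Lemma 5.** *For $0<\theta<\theta_0$, $\delta>0$ and $u=u(\theta)$,*

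$$Ee^{\theta G_n}\le Cn^{(u-1)/2+\delta},\qquad Ee^{\theta H_n}\le Cn^{u-1+\delta}.\tag{5}$$

*Moreover, $D/\ln L\to0$ in probability.*

*Proof.* For $G_n$, the block moments in (4) tend to $b=(1+u)/2$. For $H_n$, concavity allows a positive block gain on at most one side of zero. The block moments are then $2Ee^{\theta A_k}-1$, and they tend to $b=u$.

In both cases, (4) is dominated coefficientwise by $e^{\Pi(z)}(1-z)^{-(b+\delta)}$, for a polynomial $\Pi$ with nonnegative coefficients. The coefficients of the second factor are nondecreasing and $O(n^{b+\delta-1})$. This gives (5).

On average, a uniform permutation has $1/k$ cycles of length $k$, and at most $1/(jk)$ ordered pairs of distinct cycles of lengths $j$ and $k$. Hence

$$EG_n=\sum_{k\le n}\frac{EA_k}k=\Big(\frac1{8p}+o(1)\Big)\ln n,\qquad\mathrm{Var}\,G_n\le\sum_{k\le n}\frac{EA_k^2}k=O(\ln n).$$

The sequence $G_n$ is nondecreasing. Apply Chebyshev's inequality at $n=\lceil L^{i/K}\rceil$ for $0\le i\le K$, and then let $K\to\infty$. We obtain
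$$\max_{n\le L}\Big|G_n-\frac{\ln n}{8p}\Big|=o_P(\ln L).$$
Each of the four sequences in the definition of $D$ has the law of $(G_n)$. ∎

### 3.3. The Best Bump

**Proposition 1.** *Let $U_n$ be the largest gain of a bump on $n$ samples. Then $U_n/\ln n\to\gamma$ in probability.*

#### 3.3.1. The Upper Bound

For a given mode, the two flanks gain at most two independent copies of $G_n$. By (5) and a union bound over modes,
$$P(U_n>x)\le Cn^{u(\theta)+2\delta}e^{-\theta x}.$$
Let $\theta\uparrow\theta_*$ and $\delta\downarrow0$.

#### 3.3.2. The Lower Bound

We use the standard tilting bound. Suppose $s_n\to\infty$ and $s_n^{-1}\ln Ee^{\theta'Y_n}\to\Lambda(\theta')$ for $\theta'$ near $\theta>0$, with $\Lambda$ differentiable at $\theta$. Then for each $\eta>0$,

$$P\big(Y_n\ge(\Lambda'(\theta)-\eta)s_n\big)\ge e^{-(\theta\Lambda'(\theta)-\Lambda(\theta)+o(1))s_n}.\tag{6}$$

Indeed, under the law tilted by $e^{\theta Y_n}$, Chernoff's bound gives $Y_n/s_n\to\Lambda'(\theta)$ in probability.

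Fix $0<\theta<\theta_*$, $\theta_1>\theta_0$, $\eta>0$ and an integer $K$. With $u=u(\theta)$, put

$$x=u'(\theta),\qquad\alpha=\theta x-(u-1)=1+\frac{u^3-3u}{2},\qquad y=\frac{1-\alpha}{\theta_1}.$$

Since $1\le u<\sqrt3$, we have $0\le\alpha<1$. As $\theta\uparrow\theta_*$ and $\theta_1\downarrow\theta_0$,

$$x+y\to\gamma.\tag{7}$$

To see this, note that $x+(1-\alpha)/\theta=u/\theta$, and that either $\theta_*=\theta_0$ or $\alpha\to1$. We build a bump from a core that gains about $y\ln n$ and $K$ rings that together gain about $x\ln n$.

*The core.* Choose $v>0$ with $M(\theta_1,v)>1$. Since $E\varphi(\xi,v)<0$, the convex function $\ln M(\cdot,v)$ vanishes at some $\tau\in(0,\theta_1)$, with slope $\mu>0$. Let $r_0=\lceil y\ln n/(2\mu)\rceil$. By (6), the constant $v$ on $2r_0$ samples gains at least $(y-\eta)\ln n$ with probability

$$q_0\ge n^{-\tau y-o(1)}\ge n^{-(1-\alpha)-o(1)}.$$

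*The rings.* Let $r_j=\lfloor n^{j/K}\rfloor$ for $1\le j\le K$. Ring $j$ consists of two strings of $r_j-r_{j-1}$ samples, one on each side. On each string we allow functions that are nonincreasing outward, with values in $[r_j^{-1/2},r_{j-1}^{-1/2}]$. We claim that such functions gain at least $(x-2\eta)(\ln n)/K$ on the ring with probability

$$q_j\ge n^{-\alpha/K-o(1)}.\tag{8}$$

If $p=\infty$, then $x=\alpha=0$, and we use the zero function on all rings instead. So assume $p<\infty$.

Write $r=r_{j-1}$ and $R=r_j$. Apply Lemma 4 with $\mathcal J=[R^{-1/2},r^{-1/2}]$ and $v_0=R^{-1/2}$. Let $T$ be an independent geometric variable with $P(T=i)=(1-z)z^i$, where $z=1-(\ln n)^2/R$. For $0<\theta'<\theta_0$, (4) gives

$$\ln Ee^{\theta'F_T}=\sum_k\frac{z^k}k\big(Ee^{\theta'B_k}-1\big).$$

Concavity gives $0\le B_k\le A_k$, so Lemma 3 provides uniform integrability. There are three ranges of $k$.

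- For $k\le r/\ln n$, we have $B_k\le S_k^+/\sqrt r$. The bracket tends to zero uniformly.
- For $r\ln n\le k\le R/(\ln n)^3$, the interval $\sqrt k\,\mathcal J$ exhausts $(0,\infty)$. By (3), the bracket tends to $(u(\theta')-1)/2$. Also $z^k\to1$, and both limits are uniform.
- The remaining terms contribute $O(\ln\ln n)$.

Hence the sum of two independent copies of $F_T$ satisfies (6), with $s_n=(\ln n)/K$ and $\Lambda=u-1$.

The sequence $F_i$ is nondecreasing in $i$, because a fit can be extended by $v_0$. The best gain on a string is $F_{R-r}+W_{R-r}(v_0)$. We have $P(T>R-r)\le e^{-c(\ln n)^2}$. The term $W_{R-r}(v_0)$ has bounded mean by (2). By Hoeffding's inequality, it falls below $-\eta(\ln n)/(2K)$ with probability at most $e^{-c(\ln n)^2}$. These exceptional events are negligible compared with any power of $n$, which proves (8).

*Choosing the center.* Take $3n$ samples and consider the centers $m\in(n,2n]$. The core of $m$ is $(m-r_0,m+r_0]$, and ring $j$ extends this interval from radius $r_{j-1}$ to radius $r_j$.

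Call $m$ *good* if its core and all its rings achieve the stated gains. For large $n$, the pieces at a good center join into a bump of gain at least $(x+y-3\eta)\ln n$. A center is good with probability
$$q=\prod_{j=0}^K q_j\ge n^{-1-o(1)}.$$

Let $N$ count the good centers, so that $EN=nq\ge n^{-o(1)}$. Pairs with $|m-m'|\le2r_0$ contribute at most $n(4r_0+1)q\le(nq)^2n^{o(1)}$ to $EN^2$.

For any other pair, choose $i$ with $2r_i<|m-m'|\le2r_{i+1}$. Among the core and rings of $m$, the samples within radius $r_i$ of $m'$ can meet only rings $i+1$ and $i+2$. Drop the conditions on those rings of $m$, and on the rings of $m'$ beyond $i$. The remaining conditions are independent. By (8), both centers are good with probability at most
$$q^2n^{(K-i+2)/K+o(1)}.$$
There are at most $4n^{1+(i+1)/K}$ such pairs. Therefore $EN^2\le(nq)^2n^{3/K+o(1)}$, and Cauchy–Schwarz gives $P(N>0)\ge n^{-3/K-o(1)}$.

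A chain of length $3n\lceil n^{4/K}\rceil$ contains $\lceil n^{4/K}\rceil$ independent copies of this experiment. With probability tending to one, at least one succeeds. The best gain is nondecreasing in the length. So on long chains its ratio to the logarithm of the length is at least
$$\frac{x+y-3\eta}{1+4/K}-o_P(1).$$
Let $K\to\infty$ and $\eta\downarrow0$, and use (7). This proves Proposition 1. ∎

### 3.4. Proofs of the Main Results

*Proof of Theorem 1.* By Proposition 1 and Lemma 5, $(U+D)/\ln L\to\gamma$ in probability. Apply Lemma 2. ∎

*Proof of Theorem 2.* Fix $0<\delta<\varepsilon/2$. Write $\kappa=\lambda/\gamma$ and $\Psi(h)=\Gamma(h)-\lambda\,\mathrm{osc}(h)$.

We first bound $\max\Psi$ from below. Let $n=\lceil e^{(1+\delta)\kappa}\rceil$. Then $L/n$ is at least a positive power of $L$, and $\lambda Q=o(L/n)$. Cut the chain into pairs of windows of length $n$.

By Proposition 1, with probability tending to one, a given pair holds a bump followed by an inverted bump, each gaining at least $\lambda+1$. W.h.p. at least $L/(4n)$ pairs do so. The sum of their bumps has at most two extrema per successful pair. Thus $\max\Psi\ge L/(2n)$.

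Let $s$ be the step function approximating $t$. Changing one first difference changes the number of sign changes by at most two, so $|\mathrm{osc}(g)-\mathrm{osc}(g-s)|\le2Q$. The objective in (1) therefore differs from $\|\xi\|_1-\Psi(g-s)$ by at most $(1+2\lambda)Q$. For every minimizer, $h=\tilde g-s$ then satisfies

$$\Psi(h)\ge L/(4n).\tag{9}$$

Next, let $\Gamma_j$ be the largest gain of a function with fewer than $j$ extrema. Such a function splits into $j$ monotone pieces. There are at most $2^j(eL/j)^j$ choices of cuts and directions. For each choice, the pieces use independent samples. By (5) and the inequality of arithmetic and geometric means, for any $\delta'>0$,

$$Ee^{\theta\Gamma_j}\le C^j(L/j)^{(u(\theta)+\delta')j}.$$

Choose $\theta<\theta_0$ and $\delta'$ with $(u(\theta)+2\delta')/\theta\le(1+\delta)\gamma$. By Markov's inequality, for a suitable $C$, the bound

$$\Gamma_j\le j\big[(1+\delta)\gamma\ln(L/j)+C\big]$$

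fails with probability at most $e^{-j}(j/L)^{\delta'j}$. These probabilities sum to $o(1)$ over $1\le j\le L$.

Take $j=\mathrm{osc}(h)+1$. Since $\lambda=o(L/n)$, (9) gives

$$\frac L{8n}\le j\big[(1+\delta)\gamma\ln(L/j)+C-\lambda\big].$$

The bracket must be positive, so $\ln(L/j)\ge(1-2\delta)\kappa$ for large $L$. The same inequality gives $L/j\le Cn(1+\ln(L/j))$, so $\ln(L/j)\le(1+2\delta)\kappa$.

Finally, $Q+1=o(j)$, and hence $\mathrm{osc}(\tilde g)=(1+o(1))j$. All the events used depend only on $\xi$, and $\delta$ is arbitrary. ∎

*Proof of Theorem 3.* Let $\nu=E\varphi(\xi+d,d/2)$, which is positive because $p>0$. For large $C$, Hoeffding's inequality and a union bound show that w.h.p.
$$\sum_{\mathcal I}\varphi(\pm\xi+d,\,d/2)\ge\nu|\mathcal I|/2$$
on all intervals of length at least $C\gamma\ln L$. Also $U<\lambda$ w.h.p.

Suppose $\tilde g\le c-d$ on $\mathcal I$, where $c=\min_{\mathcal I}t$. Let $k$ be the number of extrema of $\tilde g$ restricted to $\mathcal I$. The function $c-d-\tilde g$ splits there into $k+1$ monotone bumps. As in Lemma 2, raising $\tilde g$ to $c-d$ on $\mathcal I$ costs at most $(k+1)U$. Raising it by a further $d/2$ saves at least $\nu|\mathcal I|/2$.

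The new function has at most $\mathrm{osc}(\tilde g)-k+3$ extrema. The objective thus changes by at most $4\lambda-\nu|\mathcal I|/2$, which is negative if $C>8/\nu$. This contradiction proves the first inequality, and the second is symmetric.

Under the last hypothesis of the theorem, $\tilde g$ strictly zigzags on $\mathrm{osc}(t)+2$ points. Theorem 1 then gives equality. ∎

*Proof of Corollary 1.* Replace $t$ by its first value on each block of $\lceil L^{\delta/2}\rceil$ samples. Both the number of jumps and the $\ell_1$ error are $O(L^{1-\delta/2})$, which is $o(Le^{-2\lambda_0/\gamma})$. Theorem 2 therefore applies at $\lambda_0$ and gives $\hat\gamma\to\gamma$. So $\hat\lambda\ge(1+\varepsilon/2)\gamma\ln L$ w.h.p. Theorems 1 and 3 hold simultaneously over all such penalties. ∎

## 4. EXAMPLES

We evaluate the threshold for three kinds of noise. The values in Table 1 are exact consequences of Definition 2.

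The first kind has a log-concave density. Its tail $P(|\xi|>s)$ is log-concave, with logarithmic slope $-2p$ at zero. Lemma 1 gives $\theta_0=2p$, so the threshold depends on the noise only through $p$.

The second kind mixes Laplace laws of scales $b_1<b_2$, with positive weights. Both tail statements of Lemma 1 apply and give $\theta_0=1/b_2$. When $b_2>3/(4p)$, the noise is in the second phase. There $\gamma$ strictly exceeds both $3\sqrt3/(4p)$ and the outlier scale $b_2$. The bump constructed in Section 3.3.2 then draws a positive share of its gain from the core and a positive share from the rings.

The third kind is quantized: $\xi=\pm1$ with probability $a<1/2$ each, and $\xi=0$ otherwise. Here $p=\infty$. For $v\le1$, $M(\theta,v)=ae^{\theta v}+(1-a)e^{-\theta v}$, and larger $v$ only decreases $\varphi$. Hence $\theta_0=\ln((1-a)/a)$.

**Table 1.** The threshold is $\lambda=\gamma\ln L$.

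| Noise | $\gamma$ |
|---|---|
| Gaussian, standard deviation $\sigma$ | $\frac34\sqrt{6\pi}\,\sigma\approx3.256\,\sigma$ |
| Laplace of scale $b$, or uniform on $[-b,b]$ | $\frac32\sqrt3\,b\approx2.598\,b$ |
| Logistic of scale $b$ | $3\sqrt3\,b\approx5.196\,b$ |
| Laplace mixture with $b_2>3/(4p)$ | $b_2\,(1-1/(2pb_2))^{-1/2}$ |
| Quantized | $1/\ln((1-a)/a)$ |

These are first-order asymptotics, and we make no claim about their accuracy on short signals. Lemma 2, however, holds for every $L$. When the noise law is known, any penalty above the $(1-\beta)$-quantile of $U+D$ gives the conclusion of Theorem 1 with probability at least $1-\beta$.

## 5. CONCLUSIONS

Under our noise assumptions, oscillation regularization stops inventing extrema at $\lambda=\gamma\ln L$. Below this threshold their number decays exponentially in $\lambda$, and the rate of decay reveals $\gamma$. Two questions remain open. The branching analogy suggests a correction of order $\ln\ln L$, which we have not proved. Our arguments also need a convex fitting error, so they do not cover the truncated error proposed in [1].
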